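\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Om}{\Omega}
\DeclareMathOperator{\dv}{div}

\title{An Elementary Proof of the Estimates of First and Second Order\\
Shape Derivatives in Nonsmooth Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the theorem of Lamboley, Novruzi and
Pierre which bounds the first two shape derivatives of quadratic elliptic
functionals, at a Lipschitz or semi-convex domain, by Sobolev norms of the
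displacement on the boundary. We recover all their exponents, in every
dimension, for interior and exterior problems. The original proof rests on the
$W^{-1,p}$ theory of the Dirichlet problem in nonsmooth domains. We use instead
a translation, a barrier, and the fact that the adjoint state is, up to a lower
order correction, a derivative of the state with respect to the coefficients of
the equation.
\end{abstract}

\section{Introduction}

In this paper, we consider shape functionals
\[
E(\Om)=\int_\Om K(x,U_\Om,\nabla U_\Om)\,dx,\qquad \Om\subset\R^N,\ N\ge2,
\]
where $K$ is quadratic and $U_\Om$ solves a linear elliptic Dirichlet problem.
The question is the following: if $\Om_0$ is only Lipschitz, or convex, which
norms of $\xi_{|\partial\Om_0}$ control the shape derivatives $E'(\Om_0)(\xi)$
and $E''(\Om_0)(\xi,\xi)$?

It comes from optimization among convex sets. There, a bound for $E''$ in a norm
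weaker than $H^1(\partial\Om_0)$ lets the perimeter dominate the second
variation, which forces the solutions of some planar problems to be polygonal
\cite{LNP12}. Lamboley, Novruzi and Pierre answered the question in
\cite[Theorems 2.3 and 2.5]{LNP}. Their proof needs the elliptic operator and
its adjoint to be isomorphisms from $W^{1,p}_0$ onto $W^{-1,p}$. They take this
from the theorems of Jerison and Kenig \cite{JK} and Shen \cite{Shen} in
Lipschitz domains, and of Jia, Li and Wang \cite{JLW} in semi-convex ones.
Formulas for second shape derivatives under weak regularity assumptions have
since been developed in \cite{BFL,Lau,LNP22,DHH}, but we know of no other proof
of these estimates in their full range.

We prove both theorems without that theory. The only results we quote are the
textbook facts listed in Section \ref{ss:method}. The argument is simpler in
three ways.
\begin{itemize}
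\item \emph{No $W^{-1,p}$ estimate is needed for the adjoint state.} Its
equation contains a divergence, but this term is produced by differentiating the
state equation in its coefficients. A finite difference formula then passes the
integrability of the gradient from the state to the adjoint state. This is the
main point.
\item \emph{One direct argument treats both classes of domains.} Since the
right-hand sides are now functions, a translation and a barrier suffice. They
give the explicit threshold $\bar r_1=3-2\sigma$, where $\sigma$ is the order of
vanishing of the barrier.
\item \emph{The second material derivative is never computed or estimated.} All
the cases follow from the single inequality \eqref{e:key}.
\end{itemize}

Several ingredients are borrowed. From \cite{LNP} we keep the transport to a
fixed domain, the adjoint equation, and the plan of estimating in the volume
before passing to traces. The Lagrangian calculus goes back to C\'ea \cite{Cea};
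see \cite{LLN} for its combination with the implicit function theorem and
\cite{DHH} for the second order formula. The translation argument is Savar\'e's
\cite{Sav}, and barriers on cones are classical \cite{Mil}. Reaching the
exponents $3$ and $4$ by combining an $L^2$ estimate with a H\"older estimate is
an idea present in \cite{JK,Shen}. Finally, differentiating a bounded family of
operators in a complex parameter is a familiar way to estimate commutators
\cite{CRW}. Lemma \ref{l:extrap} is a substitute for real parameters, based on
Richardson extrapolation. We have not seen it applied to adjoint states.

Section \ref{s:results} states the theorems and reduces them to the results of
Section \ref{s:estimates}. The applications to optimal convex shapes in
\cite[Section 4]{LNP} are unchanged, and we do not repeat them.

\section{Main results}\label{s:results}

\subsection{The energy functionals}

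All shapes are connected open sets $\Om\Subset B_R=B(0,R)$.
\begin{itemize}
\item \textbf{Interior PDE.} The state $U_\Om\in H^1_0(\Om)$ solves
$LU_\Om=f$, where
\begin{equation}\label{e:L}
Lu=-\dv(a\nabla u)+b\cdot\nabla u+cu .
\end{equation}
The matrix $a(x)$ is symmetric, $\lambda I\le a\le\lambda^{-1}I$ with
$\lambda>0$, and $c\ge0$. We set
$E(\Om)=\int_\Om K(x,U_\Om,\nabla U_\Om)$, with
\[
K(x,u,\nabla u)=\tfrac12\,\alpha\nabla u\cdot\nabla u+\tfrac12\,\alpha_{00}u^2
+\beta\cdot\nabla u+\gamma u+\delta .
\]
The matrix $\alpha(x)$ is symmetric, of arbitrary sign. By \emph{the data} we
mean $a,b,c,f,\alpha,\alpha_{00},\beta,\gamma,\delta$.

\item \textbf{Exterior PDE.} Let $\Om^e=\R^N\setminus\overline\Om$, and let
$H(\Om^e)$ be the completion of $C_c^\infty(\Om^e)$ for the norm
$\|\nabla u\|_2$ (the space $H^{1,0}_0(\Om^e)$ of \cite{LNP}). Its elements,
extended by zero, vanish on $\Om$. By Poincar\'e's inequality, restriction is
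therefore continuous from $H(\Om^e)$ to $H^1$ of any ball. For $f$ bounded and
compactly supported in $B_R$, the state $U_\Om\in H(\Om^e)$ solves
$-\Delta U_\Om=f$ in $\Om^e$, and $E(\Om)=\int_{\Om^e}|\nabla U_\Om|^2$.
\end{itemize}

\subsection{Shape derivative estimates}

Let $\Theta=W_0^{1,\infty}(B_R,\R^N)$, its elements being extended by zero, and
let $\V=\{\theta\in\Theta:\|\theta\|_{1,\infty}<1/2\}$. For $\theta\in\V$, the
map $T_\theta=I+\theta$ is a bi-Lipschitz bijection of $\R^N$ which preserves
$B_R$. We fix a shape $\Om_0$ and write
\[
U=U_{\Om_0},\quad \Om_\theta=T_\theta(\Om_0),\quad \E(\theta)=E(\Om_\theta),
\quad E'(\Om_0)=\E'(0),\quad E''(\Om_0)=\E''(0).
\]

\begin{definition}
A bounded Lipschitz open set $D$ is \emph{semi-convex} if, for some $r_0>0$,
each $z\in\partial D$ is the only point of $\overline D$ in some closed ball of
radius $r_0$.
\end{definition}

With the convention $W^{0,1}=L^1$, the estimates to be proved are
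\begin{align}
|E'(\Om_0)(\xi)|&\le C\,\|\xi\|_{W^{1-1/r,\,r}(\partial\Om_0)},\label{e:1}\\
|E''(\Om_0)(\xi,\xi)|&\le C\,\|\xi\|^2_{W^{1-1/(2r),\,2r}(\partial\Om_0)},
\label{e:2}
\end{align}
for all $\xi\in\Theta$, with $C$ independent of $\xi$.

\begin{theorem}[interior]\label{t:int}
Let the data belong to $W^{m,\infty}(B_R)$, $m\ge1$.
\begin{itemize}
\item[i)] The map $\E$ is of class $C^m$ near $0\in\Theta$.
\end{itemize}
Moreover \eqref{e:1} holds, and so does \eqref{e:2} if $m\ge2$, in each of the
following cases.
\begin{itemize}
\item[ii)] $\Om_0$ is Lipschitz and $\bar r_1<r<\infty$. Here
$\bar r_1\in(1,3)$ depends only on $\Om_0$ and $\lambda$, and $\bar r_1<2$ if
$N=2$.
\item[iii)] $\Om_0$ is semi-convex and $1<r<\infty$.
\item[iv)] $\Om_0$ is semi-convex, $\alpha=\kappa a$ in $\Om_0$ for a constant
$\kappa$, and $1\le r<\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{t:key} gives i). Together with H\"older's inequality, it also gives
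\begin{equation}\label{e:holder}
|\E^{(j)}(0)(\xi,\dots,\xi)|\le
C\big(1+\|U\|_{W^{1,p}}+\|P\|_{W^{1,p}}\big)^2\,
\|\xi\|^j_{W^{1,jr}(\Om_0)},\qquad p=\frac{2r}{r-1},
\end{equation}
for $1\le j\le\min(m,2)$, where $P$ is the adjoint state \eqref{e:P}. By
Proposition \ref{p:adj}, the norms of $U$ and $P$ are finite if
$p<2+1/(1-\sigma)$, that is, if $r>\bar r_1:=3-2\sigma$. In case ii) we have
$0<\sigma<1$, and $\sigma>1/2$ if $N=2$. In case iii) we take $\sigma=1$. In
case iv) the same proposition also allows $p=\infty$, that is, $r=1$. Lemma
\ref{l:trace} turns \eqref{e:holder} into \eqref{e:1} and \eqref{e:2}.
\end{proof}

\begin{remark}
For iv), it is assumed in \cite{LNP} that $L=L^*$ and that $L$ is the
Euler--Lagrange operator of $K$. Comparing second order terms gives $\alpha=a$,
so that case is included. With $r=1$, \eqref{e:2} is the
$H^{1/2}(\partial\Om_0)$ estimate.
\end{remark}

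\begin{remark}
In \cite{LNP} the threshold is chosen after $L$ is fixed, and is written
$\bar r_1(\Om_0)$. Its dependence on the ellipticity cannot be removed. Take an
L-shaped polygon, $\alpha=a$ constant, $f=1$, and the other data zero. A linear
change of variables turns $L$ into $-\Delta$ and the reentrant angle into an
angle $\psi$, as close to $2\pi$ as we wish for a suitable $a$. Comparison with
the positive homogeneous harmonic function of the sector gives
$|\nabla U|\ge C^{-1}\varepsilon^{\pi/\psi-1}$ on its sides, at distance
$\varepsilon$ from the vertex. Let $\xi$ be a normal bump of height $1$ and
width $\varepsilon/2$ placed there. Hadamard's formula gives
$E'(\Om_0)(\xi)\ge C^{-1}\varepsilon^{2\pi/\psi-1}$, while the right side of
\eqref{e:1} is $O(\varepsilon^{2/r-1})$. Hence \eqref{e:1} requires
$r\ge\psi/\pi$.
\end{remark}

\begin{theorem}[exterior]\label{t:ext}
Let $\Om_0$ be Lipschitz and let $f\in W^{m,\infty}(\R^N)$, $m\ge1$, have
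compact support in $B_R$. Then i) and ii) of Theorem \ref{t:int} hold for the
exterior energy, with $\bar r_1=\bar r_1(\Om_0)$.
\end{theorem}

The proof is in Section \ref{ss:ext}.

\section{Estimates of shape derivatives}\label{s:estimates}

\subsection{Outline of the method}\label{ss:method}

Put $Mu=-\dv(\alpha\nabla u)$. The adjoint state $P\in H^1_0(\Om_0)$ is defined
by
\begin{equation}\label{e:P}
L^*P=MU+g,\qquad g=\alpha_{00}U+\gamma-\dv\beta .
\end{equation}
In view of \eqref{e:holder}, everything depends on the integrability of
$\nabla U$ and $\nabla P$. For $U$ the right-hand side is bounded, and
elementary arguments apply. The difficulty is the term $MU$ in \eqref{e:P}. We
handle it through the identity
\begin{equation}\label{e:idea}
L^{-1}MU=\frac{d}{dt}\Big|_{t=0}(L-tM)^{-1}f .
\end{equation}
Each function $(L-tM)^{-1}f$ solves an equation with bounded right-hand side,
and so obeys the same $W^{1,p}$ bounds as $U$. The dependence on $t$ is
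$C^\infty$ in $H^1_0$, and for this reason differentiating in $t$ costs an
arbitrarily small amount of integrability.

Besides the implicit function theorem, we use the following facts. In them, $D$
is a bounded open set and $\cL$ is any operator of the form \eqref{e:L} with $a$
Lipschitz and uniformly elliptic and $b,c$ bounded. The constants in (F2) depend
only on $D$ and on the bounds for the coefficients.
\begin{itemize}
\item[(F1)] \cite[Theorems 8.1, 8.3]{GT} Let $c\ge0$. Then
$\cL:H^1_0(D)\to H^{-1}(D)$ is an isomorphism. If $v\in H^1(D)$, $\cL v\le0$ and
$v^+\in H^1_0(D)$, then $v\le0$.
\item[(F2)] \cite[Theorem 8.15; Theorem 8.32 and Corollary 8.36, rescaled]{GT}
If $u\in H^1_0(D)$ and $\cL u=h\in L^\infty(D)$, then $u\in C^1(D)$ and,
whenever $B(x,\rho)\subset D$,
\[
\|u\|_\infty\le C(\|u\|_2+\|h\|_\infty),\qquad
|\nabla u(x)|\le C\Big(\rho^{-1}\sup_{B(x,\rho)}|u|+\rho\|h\|_\infty\Big).
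\]
\item[(F3)] \cite{Gag}, \cite[Chapter 18]{Leo} If $D$ is Lipschitz and
$1\le q<\infty$, the trace maps $W^{1,q}(D)$ continuously onto
$W^{1-1/q,q}(\partial D)$. Its kernel is the closure of $C_c^\infty(D)$.
\item[(F4)] (Riesz--Thorin) A linear operator of norm $A_2$ from $L^2$ to $L^2$
and $A_\infty$ from $L^\infty$ to $L^\infty$ has norm at most
$CA_2^{2/p}A_\infty^{1-2/p}$ from $L^p$ to $L^p$, for $2\le p\le\infty$.
\end{itemize}

\subsection{Passing to the trace}

\begin{lemma}\label{l:trace}
Let $\Om_0$ be Lipschitz, let $D=\Om_0$ or $D=B_R\setminus\overline{\Om_0}$, and
let $j\in\{1,2\}$, $1\le q<\infty$. Suppose that $\E$ is $C^j$ near $0$ and that
$|\E^{(j)}(0)(\xi,\dots,\xi)|\le C\|\xi\|^j_{W^{1,q}(D)}$ on $\Theta$. Then a
bound of the same form holds with the norm of $W^{1-1/q,q}(\partial\Om_0)$.
\end{lemma}

\begin{proof}
Let $\zeta\in C_c^\infty(D,\R^N)$. For small $\theta$ and $t$, the bijections
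$T_\theta$ and $T_{\theta+t\zeta}$ agree on $\Om_0$ or on its complement, so
they map $\Om_0$ onto the same set. Thus $\E'(\theta)(\zeta)=0$ for all small
$\theta$, and $\E''(0)(\zeta,\cdot)=0$ if $j=2$. We may therefore replace
$\|\xi\|_{W^{1,q}(D)}$ by $\inf_\zeta\|\xi+\zeta\|_{W^{1,q}(D)}$ in the
hypothesis. By (F3) and the open mapping theorem, this infimum is at most
$C\|\xi\|_{W^{1-1/q,q}(\partial D)}$. Finally, $\xi$ vanishes on $\partial B_R$,
which lies at positive distance from $\partial\Om_0$.
\end{proof}

\subsection{Estimates for an interior PDE}

\subsubsection{Regularity of the state}

\begin{proposition}\label{p:reg}
Let $D\Subset B_R$ be a Lipschitz open set and let $\lambda>0$. There is
$\sigma=\sigma(D,\lambda)\in(0,1)$, with $\sigma>1/2$ if $N=2$, which has the
following property. Let $\cL:H^1_0(D)\to H^{-1}(D)$ be any invertible operator
of the form \eqref{e:L}, with $a$ symmetric, $c$ of any sign, and
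\[
\tfrac\lambda2I\le a\le\tfrac2\lambda I,\qquad
\|a\|_{W^{1,\infty}(B_R)}+\|b\|_\infty+\|c\|_\infty+\|\cL^{-1}\|\le\Lambda .
\]
Then
\begin{equation}\label{e:reg}
\|\cL^{-1}h\|_{W^{1,p}(D)}\le C(D,R,\lambda,\Lambda,p)\,\|h\|_{L^p(D)}
\qquad\text{for } 2\le p<p_\sigma:=2+\frac1{1-\sigma}.
\end{equation}
If $D$ is semi-convex, one may take $\sigma=1$, $p_\sigma=\infty$, and
\eqref{e:reg} also holds for $p=\infty$.
\end{proposition}

\begin{proof}
Let $u=\cL^{-1}h$, extended by zero, and let
$d(x)=\operatorname{dist}(x,\partial D)$.

\medskip\noindent\emph{Step 1. Translation.} We claim that
\begin{equation}\label{e:L2}
\|\nabla u\|_{L^2(\{d\le t\})}\le Ct^{1/2}\|h\|_2\qquad(t>0).
\end{equation}
Since $\|u\|_{H^1}\le C\|h\|_2$, only small $t$ matter. By a partition of unity,
it is enough to treat $v=\chi u$, where $\chi$ is smooth and compactly supported
in a cylinder in which $D$ is the region above a Lipschitz graph. Let $e$ be the
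upward unit vector. In $D$, the product rule shows that $h_1=-\dv(a\nabla v)$ is
a function with $\|h_1\|_2\le C\|h\|_2$. For small $t>0$, the translate
$v_t=v(\cdot-te)$ belongs to $H^1_0(D)$, and $\|v_t-v\|_2\le t\|\nabla v\|_2$.
As $a$ is symmetric and Lipschitz,
\[
\int_D a\nabla(v_t-v)\cdot\nabla(v_t-v)
=\int_D\big(a(\cdot+te)-a\big)\nabla v\cdot\nabla v-2\int_Dh_1(v_t-v)
\le Ct\|h\|_2^2 .
\]
Now $v_t$ vanishes in the strip of height $t$ above the graph, and this strip
contains the points of $D\cap\operatorname{supp}\chi$ where $d\le t/C$. This
proves \eqref{e:L2}.

\medskip\noindent\emph{Step 2. Barrier.} We claim that
\begin{equation}\label{e:Linf}
|\nabla u|\le Cd^{\,\sigma-1}\|h\|_\infty\quad\text{in }D .
\end{equation}
Let $\cL_0=\cL-c$ and $z\in\partial D$. We construct a smooth function
$w\in H^1(D_z)$ on $D_z=D\cap B(z,\rho)$ such that
\begin{equation}\label{e:barrier}
\cL_0w\ge1,\qquad 0\le w\le C|x-z|^\sigma,\qquad
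w\ge1\ \text{ on } D_z\setminus B(z,\rho/2),
\end{equation}
with $\rho$ and $C$ independent of $z$.

Suppose first that $D$ is semi-convex, with exterior ball $B(x_0,r_0)$ at $z$.
The function $w_0=r_0^{-n}-|x-x_0|^{-n}$ satisfies
\[
\cL_0w_0\ge n|x-x_0|^{-n-2}\big(\tfrac\lambda2(n+2)-C\big)\quad\text{in }D,
\]
with $C$ independent of $n$. For $n$ large, a multiple of $w_0$ satisfies
\eqref{e:barrier} with $\sigma=1$ and $\rho=4R$; the last condition is then
empty.

If $D$ is only Lipschitz, use the variable $y=a(z)^{-1/2}(x-z)$. In a ball of
fixed radius about $y=0$, the set $D$ misses a circular cone with vertex $0$ and
half-angle $2\omega$, where $\omega=\omega(D,\lambda)\in(0,\pi/4)$. Remove from
the unit sphere the closed cap of half-angle $\omega$ with the same axis. Let
$\mu>0$ and $\phi>0$ be the first Dirichlet eigenvalue and eigenfunction of what
remains. If $N=2$, then $\mu=\pi^2/(2\pi-2\omega)^2>1/4$. So we can fix
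$\sigma\in(0,1)$ with $\sigma(\sigma+N-2)<\mu$, and with $\sigma>1/2$ if $N=2$.
Let $w_0=|y|^\sigma\phi(y/|y|)$. Its gradient is square integrable near $0$.
Since $a(x)-a(z)=O(|y|)$,
\[
\cL_0w_0=-\Delta_yw_0+O(|y|^{\sigma-1})
=\big(\mu-\sigma(\sigma+N-2)\big)|y|^{\sigma-2}\phi+O(|y|^{\sigma-1}).
\]
Outside the cone of half-angle $2\omega$, $\phi$ has a positive lower bound.
Hence, for $\rho$ small, a multiple of $w_0$ satisfies \eqref{e:barrier}.

Now let $\|h\|_\infty=1$. By (F2), $|u|$ and $|\cL_0u|=|h-cu|$ are bounded by a
constant $C_0$. The functions $(\pm u-C_0w)^+$ are at most $|u|$ and vanish
outside $B(z,\rho/2)$, so they lie in $H^1_0(D_z)$. By (F1) for $\cL_0$, we get
$|u|\le C_0w$ in $D_z$. As $z$ is arbitrary and $u$ is bounded,
$|u|\le Cd^{\,\sigma}$ in $D$. The gradient bound in (F2), applied on
$B(x,d(x))$, gives \eqref{e:Linf}. If $\sigma=1$, this settles the case
$p=\infty$.

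\medskip\noindent\emph{Step 3. Summation.} Apply (F4) to the map
$h\mapsto\nabla u$, restricted to the layer $\{t/2<d\le t\}$. By \eqref{e:L2}
and \eqref{e:Linf},
\[
\int_{\{t/2<d\le t\}}|\nabla u|^p\le C\,t^{\,1-(1-\sigma)(p-2)}\,\|h\|_p^p .
\]
The exponent of $t$ is positive for $p<p_\sigma$. We sum over $t=2^{-i}R$,
$i\ge0$, and conclude by Poincar\'e's inequality.
\end{proof}

\subsubsection{Regularity of the adjoint state}

\begin{lemma}\label{l:extrap}
Let $2<p<q$. Let $t\mapsto V_t$, defined near $0\in\R$, be of class $C^\infty$
with values in $H^1(D)$ and bounded in $W^{1,q}(D)$. Then its derivative $V_0'$
at $t=0$ belongs to $W^{1,p}(D)$.
\end{lemma}

\begin{proof}
Write $1/p=s/2+(1-s)/q$ with $0<s<1$, and fix an integer $n\ge1/s$. By Lagrange
interpolation, there are numbers $c_0,\dots,c_n$ such that
$\sum_ic_i\Pi(i)=\Pi'(0)$ for every polynomial $\Pi$ of degree at most $n$. For
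small $t>0$, put $Y_t=t^{-1}\sum_ic_iV_{it}$. Taylor's formula and the assumed
bound give
\[
\|Y_t-V_0'\|_{H^1}\le Ct^n,\qquad \|Y_t\|_{W^{1,q}}\le Ct^{-1}.
\]
By H\"older's inequality,
$\|Y_t-Y_{t/2}\|_{W^{1,p}}\le Ct^{ns-(1-s)}\le Ct^s$. Hence $Y_{2^{-i}}$
converges in $W^{1,p}$ as $i\to\infty$, and its limit is $V_0'$.
\end{proof}

\begin{proposition}\label{p:adj}
Let $\Om_0$ be Lipschitz, let the data belong to $W^{1,\infty}(B_R)$, and let
$\sigma$ be given by Proposition \ref{p:reg} for $D=\Om_0$. Then
$U,P\in W^{1,p}(\Om_0)$ for $2<p<p_\sigma$. If $\Om_0$ is semi-convex and
$\alpha=\kappa a$ in $\Om_0$, then $U,P\in W^{1,\infty}(\Om_0)$.
\end{proposition}

\begin{proof}
The operator $L$ is invertible by (F1), hence so is its adjoint
$L^*=L-2b\cdot\nabla-\dv b$. Proposition \ref{p:reg} applies to both. This gives
the assertions about $U=L^{-1}f$. The function $g$ in \eqref{e:P} is bounded,
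by (F2).

For small $|t|$, the operator $L-tM$ has the form \eqref{e:L} with matrix
$a-t\alpha$. It is invertible, and its inverse is a $C^\infty$ function of $t$,
by the Neumann series. So Proposition \ref{p:reg} applies to it with $\Lambda$
independent of $t$. Choose $q\in(p,p_\sigma)$. Then $V_t=(L-tM)^{-1}f$ satisfies
the hypotheses of Lemma \ref{l:extrap}, and by \eqref{e:idea} the function
$Q=L^{-1}MU$ lies in $W^{1,p}$. Next,
\[
L^*(P-Q)=g+(L-L^*)Q=g+2b\cdot\nabla Q+(\dv b)\,Q\in L^p ,
\]
so $P-Q\in W^{1,p}$ by Proposition \ref{p:reg}.

In the last case, $MU=\kappa(f-b\cdot\nabla U-cU)$ is bounded, and we apply
\eqref{e:reg} with $p=\infty$ directly to \eqref{e:P}.
\end{proof}

\subsubsection{The shape derivatives of the energy}

We begin with a standard composition property (compare \cite[Chapter 5]{HP}).

\begin{lemma}\label{l:comp}
Let $D\subset B_R$ be open and $\varphi\in W^{m,\infty}(B_R)$, $m\ge0$. Then
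$\Phi_\varphi(\theta,v)=(\varphi\circ T_\theta)\,v$ is of class $C^m$ from
$\V\times L^2(D)$ to $L^2(D)$. If $m\ge1$, then
$\partial_\theta\Phi_\varphi(\theta,v)(\xi)
=\sum_i\xi_i\,\Phi_{\partial_i\varphi}(\theta,v)$.
\end{lemma}

\begin{proof}
Uniformly in $\theta$, the norm $\|\Phi_\varphi(\theta,v)\|_2$ is bounded both
by $C\|\varphi\|_2\|v\|_\infty$ and by $\|\varphi\|_\infty\|v\|_2$. Continuity
is clear for smooth $\varphi$. The first bound gives continuity in $\theta$ for
any $\varphi\in L^\infty$ when $v$ is bounded. The second then gives joint
continuity on $\V\times L^2$. This is the case $m=0$.

For $m\ge1$, the same two approximations (of $\varphi$ in $H^1$, then of $v$ in
$L^2$) give
\[
\Phi_\varphi(\theta+\xi,v)-\Phi_\varphi(\theta,v)
=\int_0^1\sum_i\xi_i\,\Phi_{\partial_i\varphi}(\theta+t\xi,v)\,dt .
\]
So $\partial_\theta\Phi_\varphi$ is as stated, and it is $C^{m-1}$ by induction.
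The derivative $\partial_v\Phi_\varphi$ is multiplication by
$\varphi\circ T_\theta$. This is a $C^{m-1}$ function of $\theta$ with values in
$L^\infty$, because $\varphi\in C^{m-1}(\overline{B_R})$.
\end{proof}

The next theorem requires no regularity of $\partial\Om_0$. We write
$[u]=(1,u,\nabla u)\in\R^{N+2}$.

\begin{theorem}\label{t:key}
If the data belong to $W^{m,\infty}(B_R)$, $m\ge1$, then $\E$ is $C^m$ near $0$.
For $1\le j\le\min(m,2)$ and $\xi\in\Theta$,
\begin{equation}\label{e:key}
|\E^{(j)}(0)(\xi,\dots,\xi)|\le C\int_{\Om_0}W^2X^j,\qquad
W=|[U]|+|[P]|,\quad X=|\xi|+|\nabla\xi| .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1. Differentiability.} We have $K(x,u,\nabla u)=k[u]\cdot[u]$ and
$\langle Lu-f,v\rangle=\int\ell[u]\cdot[v]$, where
\[
k=\frac12\begin{pmatrix}2\delta&\gamma&\beta^T\\ \gamma&\alpha_{00}&0\\
\beta&0&\alpha\end{pmatrix},\qquad
\ell=\begin{pmatrix}0&0&0\\ -f&c&b^T\\ 0&0&a\end{pmatrix}.
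\]
Let $\nabla\theta$ denote the Jacobian matrix of $\theta$. Pulling the integrals
back from $\Om_\theta$ to $\Om_0$ replaces $k$ by
\[
k_\theta=\det(I+\nabla\theta)\,S_\theta^T\,(k\circ T_\theta)\,S_\theta,\qquad
S_\theta=\operatorname{diag}\big(1,1,(I+\nabla\theta)^{-T}\big),
\]
and $\ell$ by the analogous matrix $\ell_\theta$, whose first row is still zero.
For $u,v\in H^1_0(\Om_0)$, set
\[
J(\theta,u)=\int_{\Om_0}k_\theta[u]\cdot[u],\qquad
\langle F(\theta,u),v\rangle=\int_{\Om_0}\ell_\theta[u]\cdot[v].
\]
The determinant and $S_\theta$ are smooth functions of $\theta$ with values in
$L^\infty$. By Lemma \ref{l:comp}, $J$ and $F$ are $C^m$, with values in $\R$
and in $H^{-1}(\Om_0)$. Moreover $F(0,U)=0$, and $\partial_uF(0,U)=L$ is
invertible. The implicit function theorem gives a $C^m$ map
$\theta\mapsto u_\theta$ with $F(\theta,u_\theta)=0$. By uniqueness,
$u_\theta=U_{\Om_\theta}\circ T_\theta$. Thus $\E(\theta)=J(\theta,u_\theta)$ is
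$C^m$.

\medskip\noindent\emph{Step 2. The estimate.} Primes now denote derivatives at
$\theta=0$ in the direction $\xi$. By Lemma \ref{l:comp} and Leibniz' rule,
almost everywhere,
\[
|k'|+|\ell'|\le CX,\qquad\text{and}\qquad |k''|+|\ell''|\le CX^2\ \text{ if }m\ge2 .
\]
Differentiating $F(\theta,u_\theta)=0$ gives
$\langle Lu',v\rangle=-\int\ell'[U]\cdot[v]$. Hence $Z=(0,u',\nabla u')$
satisfies
\begin{equation}\label{e:Z}
\|Z\|_2\le C\|WX\|_2 .
\end{equation}
Let $G(\theta,u)=J(\theta,u)-\langle F(\theta,u),P\rangle$, with $P$ fixed. Then
$\E(\theta)=G(\theta,u_\theta)$, and \eqref{e:P} says exactly that
$\partial_uG(0,U)=0$. In the chain rule, $u'$ therefore drops out of the first
derivative and $u''$ out of the second:
\begin{align*}
\E'(0)(\xi)&=\int_{\Om_0}k'[U]\cdot[U]-\ell'[U]\cdot[P],\\
\E''(0)(\xi,\xi)&=\int_{\Om_0}k''[U]\cdot[U]-\ell''[U]\cdot[P]
+4k'[U]\cdot Z-2\ell'Z\cdot[P]+2kZ\cdot Z .
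\end{align*}
The first integrand is bounded by $CW^2X$ and the second by $C(W^2X^2+|Z|^2)$.
With \eqref{e:Z}, this proves \eqref{e:key}.
\end{proof}

\subsection{Estimates for an exterior PDE}\label{ss:ext}

\begin{proof}[Proof of Theorem \ref{t:ext}]
Let $D=B_R\setminus\overline{\Om_0}$ and $H=H(\Om_0^e)$. Take $a=I$, $\alpha=2I$,
and all other data except $f$ equal to zero. Since $\theta$ and $f$ vanish
outside $B_R$, the transported energy and equation are given, for $u,v\in H$, by
\[
J(\theta,u)=\int_Dk_\theta[u]\cdot[u]+\int_{|x|>R}|\nabla u|^2,\qquad
\langle F(\theta,u),v\rangle=\int_D\ell_\theta[u]\cdot[v]
+\int_{|x|>R}\nabla u\cdot\nabla v .
\]
Here $\partial_uF(0,U)$ is the Riesz isomorphism of $H$, and
$\partial_uG(0,U)=0$ for $P=2U$. So the proof of Theorem \ref{t:key} applies
with $H$ in place of $H^1_0(\Om_0)$. It shows that $\E$ is $C^m$ and that
$\|u'\|_H\le C\|WX\|_{L^2(D)}$. The only new term is
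$2\int_{|x|>R}|\nabla u'|^2\le2\|u'\|_H^2$, in the second derivative. Hence
\eqref{e:key} and \eqref{e:holder} hold with $D$ in place of $\Om_0$.

Let $\eta\in C_c^\infty(B_{2R})$ equal $1$ near $\overline{B_R}$. Since $U$ is
harmonic outside $\overline{B_R}$, the function
$\eta U\in H^1_0(B_{2R}\setminus\overline{\Om_0})$ has bounded Laplacian. We
apply Proposition \ref{p:reg} to the Lipschitz set
$B_{2R}\setminus\overline{\Om_0}\Subset B_{3R}$, and obtain $U\in W^{1,p}(D)$
for $2\le p<p_\sigma$. The exponent $\sigma$ is determined by the aperture of
the exterior cones of this set, so it depends only on $\Om_0$. Lemma
\ref{l:trace} completes the proof, with $\bar r_1=3-2\sigma$.
\end{proof}

\end{document}
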